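# Technical Note—Exact Convergence Rates and Minimax Optimality of Stochastic Approximation with Biased Gradient Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic approximation for smooth, strongly convex objectives when the gradient estimates carry both bias and noise, of sizes that vary with the iteration. We find the exact finite-time worst case of the last iterate, in distance and in objective value. For diminishing step-sizes, this replaces the bounds of Hu and Fu (2025) by asymptotic equalities, in which the condition number leaves the bias term and enters the noise term only logarithmically. We then show that, when the noise dominates the initial gradient, properly tuned stochastic approximation is exactly minimax optimal among all algorithms at every finite horizon. We also determine the asymptotic minimax constants when bias and noise are balanced, as they are for tuned finite differences.

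**Keywords:** stochastic approximation • biased gradients • finite-time analysis • minimax optimality • finite differences

## 1. Introduction

When an objective function can only be simulated, gradient-based search often has to use estimates that are biased as well as noisy. Suppose that $F$ is $m$-strongly convex and $M$-smooth, with condition number $\kappa=M/m$, and that the $k$th estimate has root-mean-square bias at most $\beta_k$ and noise at most $\sigma_k$. For stochastic approximation (SA) with step-sizes $a_k=a/k^\alpha$, $0<\alpha<1$, and power sequences $\beta_k,\sigma_k$, theorem 1 of Hu and Fu (2025) gives, up to higher-order terms,

$$E\|\theta_k-\theta^*\|\le B_k,\qquad E[F(\theta_k)-F(\theta^*)]\le \frac M2B_k^2,\qquad B_k=\frac{2\beta_k}{\mu}+\sigma_k\sqrt{\frac{a_k}{\mu}}, \tag{1}$$

where $\mu<m$. In this note we determine the exact worst-case error of SA in this model, and then the smallest worst-case error of any algorithm.

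Earlier work on biased gradients includes distance recursions (Hu et al. 2021), an objective bound of order $\beta^2/m+\kappa a\sigma^2$ (Ajalloeian and Stich 2020), and lower bounds on the order of the minimax error (Hu et al. 2016). Exact results have recently been obtained for unbiased gradients. Grimmer and Shen (2026) and Condat and Richtárik (2026) find the worst-case objective error of the last iterate for convex problems, and Bai and Zhou (2026) give a tight analysis of short steps for strongly convex problems. These papers optimize over step-size schedules. Exact optimality over all algorithms is known for error-free gradients (e.g., Drori and Taylor 2022).

To our knowledge, neither the exact worst-case objective error nor the exact minimax risk was known in the presence of both bias and noise. The two errors interact, so the worst case is no longer a sum of separate contributions from each iteration. We borrow the Moreau-envelope potential from Condat and Richtárik (2026) and the separable Huber instances from Grimmer and Shen (2026), which extend the example of Drori and Teboulle (2014). Our additions are an envelope inequality that accounts exactly for bias, a recursion that matches it to a hard instance, and an oracle that uses bias and noise jointly to make that instance hard for every algorithm.

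Section 2 describes the problem. Section 3 contains the main results, Section 4 applies them to finite differences, and Section 5 discusses what remains open.

## 2. Problem Setting

We minimize a differentiable function $F:\mathbb R^d\to\mathbb R$ over a nonempty closed convex set $\Theta$. For constants $0<m<M$, we assume the following.

**Assumption A1 (Lipschitz Smoothness).** *$\nabla F$ is $M$-Lipschitz on $\mathbb R^d$.*

**Assumption A2 (Strong Convexity).** *$F-\frac m2\|\cdot\|^2$ is convex on $\mathbb R^d$.*

Let $\theta^*$ be the minimizer over $\Theta$, let $F^*=F(\theta^*)$, and put $\omega=1-1/\kappa\in(0,1)$. Hu and Fu impose the curvature bounds only on $\Theta$, but they also require a continuous Hessian and an interior minimizer.

## 3. Exact Convergence Rates for General Gradient-Based Search

Given deterministic step-sizes and $\theta_1\in\Theta$, SA computes

$$\theta_{k+1}=\Pi_\Theta(\theta_k-a_kg_k). \tag{2}$$

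Let $\mathcal F_k$ contain all the randomness that precedes the estimate $g_k$. The bias is $b_k=E[g_k|\mathcal F_k]-\nabla F(\theta_k)$, and the noise is $\epsilon_k=g_k-E[g_k|\mathcal F_k]$.

**Assumption A3.** *For given positive numbers $R,\beta_k,\sigma_k$, we have $E\|\theta_1-\theta^*\|^2\le R^2$, $E\|b_k\|^2\le\beta_k^2$, and $E\|\epsilon_k\|^2\le\sigma_k^2$.*

Worst cases are taken over all problems that satisfy A1–A3, in all dimensions unless stated otherwise. We write $\sim$ when the ratio of two sequences tends to one.

### 3.1. Prescribed Step-Sizes

Fix a horizon $n$ and step-sizes $a_k\in[0,1/M]$. This range contains the one allowed by Hu and Fu. Put $\rho_k=1-ma_k$, $\pi_k=\rho_k\cdots\rho_n$, and $\pi_{n+1}=1$. Define

$$r_1=R,\qquad r_{k+1}=\mathcal T_k(r_k),\qquad \mathcal T_k(r)=\sqrt{(\rho_kr+a_k\beta_k)^2+a_k^2\sigma_k^2}, \tag{3}$$

and

$$W_n=\min_z\ \frac m2\left[\frac{R^2}{z_1-\omega}+\sum_{k=1}^na_k^2\left(\frac{\beta_k^2}{z_{k+1}-\rho_k^2z_k}+\frac{\sigma_k^2}{z_{k+1}-\omega}\right)\right]. \tag{4}$$

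The constraints of this convex program are $z_{n+1}=1$ and $\rho_k^2z_k\le z_{k+1}\le\rho_kz_k$. Terms with $a_k=0$ are omitted, and any other zero denominator gives $+\infty$.

**Theorem 1 (Finite-Time Worst Case).** *Let A1–A3 hold and $a_k\in[0,1/M]$.*

*(i) $E\|\theta_{n+1}-\theta^*\|^2\le r_{n+1}^2$. For $\Theta=\mathbb R^d$, equality is attained in every dimension.*

*(ii) If $\Theta=\mathbb R^d$, then $E[F(\theta_{n+1})-F^*]\le W_n$. Equality is attained if $d\ge n+1$ and $\beta_k\le mr_k$ for all $k\le n$.*

By induction, the last condition holds whenever $\beta_k$ is nonincreasing and $\beta_1\le mR$. Part (i) is a modest sharpening of recursions in Hu et al. (2021) and Hu and Fu (2025). The substance of the theorem is part (ii).

**Proof.** The map $\theta\mapsto\theta-a_k\nabla F(\theta)$ is $\rho_k$-Lipschitz, $\Pi_\Theta$ is nonexpansive, and their composition fixes $\theta^*$. The orthogonality of $\epsilon_k$ to $\mathcal F_k$ and Minkowski's inequality then give the bound in (i). Equality holds for $F=\frac m2\|\cdot\|^2$, $\|\theta_1\|=R$, $b_k=-\beta_k\theta_k/r_k$, and independent centered noise of norm $\sigma_k$.

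For (ii), define the Moreau envelope

$$V(\theta,z)=\min_p\left\{F(p)-F^*+\frac{m\|\theta-p\|^2}{2(z-1)}\right\}\quad(z>1),\qquad V(\theta,1)=F(\theta)-F^*.$$

It has minimum value zero at $\theta^*$, and its gradient is $m/(z-\omega)$-Lipschitz (e.g., Condat and Richtárik 2026, lemma 3.1). We need the following inequality, which is proved in the appendix.

**Lemma 1.** *Let $0<a\le1/M$, $\rho=1-ma$, $z'\ge1$, and $\rho^2z<z'\le\rho z$. For all $\theta,w\in\mathbb R^d$,*

$$V(\theta-a\nabla F(\theta)+w,z')\le V(\theta,z)+\frac{m\|w\|^2}{2(z'-\rho^2z)}.$$

Apply the lemma with $w=-a_kb_k$, and use the smoothness of $V(\cdot,z_{k+1})$ for the centered displacement $-a_k\epsilon_k$. This bounds $EV(\theta_{k+1},z_{k+1})-EV(\theta_k,z_k)$ by the $k$th term of (4). Smoothness also bounds $EV(\theta_1,z_1)$ by the initial term. Summation gives the upper bound.

*A matched path.* To prove equality, consider the following recursion, in which $D_k=1-\omega x_k$ and $G_1=mR/D_1$:

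$$\tilde G_k=\rho_kG_k+ma_k\beta_k,\qquad x_{k+1}=\frac{x_kG_k}{\rho_k\tilde G_k},\qquad G_{k+1}^2=\tilde G_k^2+\left(\frac{ma_k\sigma_k}{D_{k+1}}\right)^2. \tag{5}$$

Call a solution a *matched path* if $x_1>0$, $x_{n+1}=1$, and $\tilde G_k\le G_k$ for all $k$. On such a path, $x_k\le\rho_kx_{k+1}$, and $z_k=1/x_k$ is feasible in (4).

To construct one, temporarily set $D_k=1-\omega\min\{x_k,1\}$. Induction gives $G_k\ge mr_k\ge\beta_k$, so $\tilde G_k\le G_k$ and $x_k$ is nondecreasing. The value $x_{n+1}$ is continuous in $x_1$, equals zero at $x_1=0$, and is at least one at $x_1=1$. Some $x_1$ therefore gives $x_{n+1}=1$, and then the truncation is inactive.

Given any matched path, write $a_0\sigma_0=R$ and define

$$\gamma_k=\frac{\pi_k}{x_k},\quad U_k=\frac{G_k}{\gamma_k},\quad u_j=\frac{ma_j\sigma_j}{\gamma_{j+1}D_{j+1}},\quad c_j=\omega\pi_{j+1}u_j\qquad(0\le j\le n).$$

Then $\gamma_{n+1}=1$ and $\gamma_{k+1}=\tilde G_k/U_k$, so (5) yields

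$$U_k^2=\sum_{j<k}u_j^2,\qquad \gamma_{k+1}=\rho_k\gamma_k+\frac{ma_k\beta_k}{U_k},\qquad \gamma_{j+1}u_j-c_j=ma_j\sigma_j. \tag{6}$$

Let $I_k$ be $2m$ times the sum of the initial term and the terms of index below $k$ in (4), evaluated at $z=1/x$. By (5),

$$I_{k+1}-I_k=\frac{ma_k\beta_kG_kx_k}{\rho_k}+\frac{(ma_k\sigma_k)^2x_{k+1}}{D_{k+1}}. \tag{7}$$

The first summand equals $U_k^2(\pi_{k+1}\gamma_{k+1}-\pi_k\gamma_k)$. The second equals $u_k^2\pi_{k+1}\gamma_{k+1}-c_k^2/\omega$, which for $k=0$ is also the value of $I_1$. Telescoping gives

$$I_k=x_kG_k^2-\frac1\omega\sum_{j<k}c_j^2,\qquad I_{n+1}=\sum_{j=0}^n\left(u_j^2-\frac{c_j^2}{\omega}\right). \tag{8}$$

*The hard instance.* Let $e_0,\dots,e_n$ be orthonormal. Let $H_j(t)$ equal $(M-m)t^2/2$ for $|t|\le c_j/(M-m)$, and $c_j|t|-c_j^2/(2(M-m))$ otherwise. Take

$$F(\theta)=\frac m2\|\theta\|^2+\sum_{j=0}^nH_j(e_j^T\theta),\qquad\theta_1=Re_0.$$

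Let $\xi_0=1$, let $\xi_1,\xi_2,\dots$ be independent fair signs, and put $\mathbf u_k=\sum_{j<k}\xi_ju_je_j$. Choose $b_k=-\beta_k\mathbf u_k/U_k$ and $\epsilon_k=-\sigma_k\xi_ke_k$. We claim that

$$m\theta_k=\sum_{j<k}\xi_j(\gamma_ku_j-c_j)e_j.$$

This holds for $k=1$. Suppose it holds for $k$. Because $\gamma_ku_j\ge\pi_{j+1}u_j=c_j/\omega$, every coordinate $j<k$ lies in the affine part of $H_j$. Hence $\nabla F(\theta_k)=\gamma_k\mathbf u_k$, and (6) gives the claim for $k+1$.

Substituting $\theta_{n+1}$ into $F$ now gives $F(\theta_{n+1})-F^*=I_{n+1}/(2m)\ge W_n$. Together with the upper bound, this proves equality. It also shows that $W_n=I_{n+1}/(2m)$ on every matched path. □

We next evaluate these quantities in the setting of (1). Define

$$\Gamma_k(x)=\frac12\left(\beta_k+\sqrt{\beta_k^2+\frac{2ma_k\sigma_k^2}{1-\omega x}}\right),\qquad0\le x\le1.$$

**Theorem 2 (Diminishing Step-Sizes).** *Let A1–A3 hold with $\beta_k=\sqrt{C_1}k^{-q_1}$, $q_1>0$, and $\sigma_k=\sqrt{C_2}k^{q_2}$. Let $a_k=a/k^\alpha$ with $0<\alpha<1$ and $0<a<1/M$.*

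*(i) The worst-case value of $(E\|\theta_{n+1}-\theta^*\|^2)^{1/2}$ is asymptotic to $\Gamma_n(0)/m$.*

*(ii) For $\Theta=\mathbb R^d$, the worst-case objective error satisfies*

$$\sup E[F(\theta_{n+1})-F^*]\sim\frac1{2m}\int_0^1\Gamma_n(x)^2\,dx. \tag{9}$$

*(iii) For any $\Theta$ with $\nabla F(\theta^*)=0$,*

$$E[F(\theta_{n+1})-F^*]\le(1+o(1))\left(\frac{\beta_n^2}m+a_n\sigma_n^2\ln(1+\kappa)\right).$$

**Proof.** We use an elementary fact of the type due to Chung (1954). If $h_k\downarrow0$, $\sum h_k=\infty$, and $\Delta_k\ge0$ satisfies

$$\Delta_{k+1}\le(1-h_k+o(h_k))\Delta_k+o(h_k), \tag{10}$$

then $\Delta_k\to0$. The convergence is uniform over families with bounded starting values and uniform remainders.

Put $h_k=ma_k$, $s_k=ma_k\sigma_k^2$, and $\ell_k=\Gamma_k(0)$. In one iteration, each of $\beta_k,s_k,\Gamma_k(x)$ changes by a factor $1+O(1/k)=1+o(h_k)$. Because $\ell_k^2-\beta_k\ell_k=s_k/2$,

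$$m^2\mathcal T_k(\ell_k/m)^2=\ell_k^2+h_k^2(\ell_k-\beta_k)^2.$$

The map $\mathcal T_k$ is $\rho_k$-Lipschitz, so $|mr_k/\ell_k-1|$ satisfies (10). This proves (i), by the contraction device that Hu and Fu also use.

For (ii), we may increase $R$ when proving the upper bound and replace $\beta_k$ by $\min\{\beta_k,mR\}$ when proving the lower bound. Neither change affects the tails of the sequences, so we may assume that a matched path exists for each $n$. Induction in (5) gives $mr_k\le G_k\le Mr_k$. Thus $G_k/\ell_k$ is bounded above and away from zero, and $D_k\in[1/\kappa,1]$.

All estimates below are as $k\to\infty$, uniformly in $n$. Omitted subscripts equal $k$. Expanding (5),

$$\frac{x_{k+1}}{x}=1+h\left(2-\frac\beta G\right)+O(h^2),\qquad \frac{G_{k+1}}G=1+h\left(\frac\beta G-1+\frac{s}{2G^2D^2}\right)+O(h^2).$$

For $Q_k=G^2-\beta G-s/(2D)$, these expansions give

$$Q_{k+1}=\left[1-h(2-\beta/G)\right]Q_k+o(h)\ell^2.$$

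Since $0<\beta/G\le1$, the ratio $|Q_k|/\ell_k^2$ satisfies (10). The factorization $Q_k=(G-\Gamma_k(x))(G+\Gamma_k(x)-\beta)$ then shows that $G_k=\Gamma_k(x_k)+o(\ell_k)$. By (7),

$$I_{k+1}-I_k=hx\left(\beta G+\frac sD\right)+o(h)x\ell^2=\Gamma_k(x_k)^2(x_{k+1}-x_k)+o(h)x\ell^2.$$

The increment of $A_k=\int_0^{x_k}\Gamma_k(t)^2dt$ has the same expansion. Because $x_k/x_{k+1}\le1-h_k$, the ratio $|I_k-A_k|/(x_k\ell_k^2)$ also satisfies (10). Its starting value is bounded, by (8). Taking $k=n+1$ and noting that $A_{n+1}\ge\ell_{n+1}^2$ proves (9).

Part (iii) needs a separate argument for the projection, which is given in the appendix. □

To compare with (1), use $\Gamma_k(x)\le\beta_k+\sqrt{s_k/(2(1-\omega x))}$ and Minkowski's inequality. To leading order, (i) and (ii) give

$$\sqrt{E\|\theta_k-\theta^*\|^2}\le\frac{\beta_k}m+\sigma_k\sqrt{\frac{a_k}{2m}},\qquad \sqrt{E[F(\theta_k)-F^*]}\le\frac{\beta_k}{\sqrt{2m}}+\frac{\sigma_k}2\sqrt{a_k\frac{\kappa\ln\kappa}{\kappa-1}}.$$

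Each coefficient is attained when its term dominates. In the second bound, the bias coefficient improves on (1) by at least a factor $2\sqrt\kappa$, and the noise coefficient by at least $\sqrt{2(\kappa-1)/\ln\kappa}$.

The right side of (9) is at least $\beta_n^2/(2m)+a_n\sigma_n^2\ln\kappa/(4\omega)$. Since $\ln(1+\kappa)\le(\ln\kappa)/\omega$, projection costs at most a factor of four asymptotically.

### 3.2. Optimal Step-Sizes

Let $\Theta=\mathbb R^d$. An *algorithm* receives the starting point $\theta_1$, requests $n$ gradient estimates at points of its choice, and returns a point $\hat\theta$. It may be adaptive and randomized, and it knows all the constants in A1–A3.

An *instance* consists of $F$, $\theta_1$, and an oracle that satisfies A3 against every algorithm, with bias measured at the query point. As A3 permits, the oracle may depend on the past. The *minimax error* is the infimum over algorithms of the worst-case expected error. For objective values, we also take its supremum over $d$.

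Define $r_1^\circ=R$ and

$$\mu_k=\left(m-\frac{\beta_k}{r_k^\circ}\right)_+,\qquad \frac1{(r_{k+1}^\circ)^2}=\frac1{(r_k^\circ)^2}+\frac{\mu_k^2}{\sigma_k^2},\qquad a_k^\circ=\frac{\mu_k(r_{k+1}^\circ)^2}{\sigma_k^2}. \tag{11}$$

The step $a_k^\circ$ minimizes $\mathcal T_k(r_k^\circ)$ over $a_k\ge0$, and the minimum is $r_{k+1}^\circ$. Hence $r_k^\circ\le r_k$ for every schedule in $[0,1/M]$. We use the condition

$$Mr_k^\circ\le\sigma_k\qquad(k\le n), \tag{12}$$

which holds, for example, if every $\sigma_k\ge MR$.

**Theorem 3 (Minimax Optimality).**

*(i) In every dimension, the minimax value of $E\|\hat\theta-\theta^*\|^2$ is at least $(r_{n+1}^\circ)^2$. Under (12), equality holds and is attained by SA with step-sizes $a_k^\circ$.*

*(ii) Under (12), the minimax value of $E[F(\hat\theta)-F^*]$ equals $\min W_n$ over $(a_1,\dots,a_n)\in[0,1/M]^n$. It is attained by the last iterate of SA, with step-sizes found by a scalar search.*

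**Proof.** For (i), let $Z_0,\dots,Z_n$ be independent $N(0,I/d)$ vectors. Take $F=\frac m2\|\cdot-\theta^*\|^2$ and $\theta_1=\theta^*+RZ_0$. The oracle maintains

$$\bar\theta_1=\theta_1,\qquad X_k=\mu_k(\bar\theta_k-\theta^*)+\sigma_kZ_k,\qquad\bar\theta_{k+1}=\bar\theta_k-a_k^\circ X_k,$$

and answers a query $\theta$ with $m(\theta-\bar\theta_k)+X_k$. By induction, $E\|\bar\theta_k-\theta^*\|^2=(r_k^\circ)^2$. The bias is $(\mu_k-m)(\bar\theta_k-\theta^*)$, so A3 holds.

Everything the algorithm sees can be computed from the independent Gaussian observations $\theta^*+RZ_0$ and $\mu_k\theta^*-\sigma_kZ_k$. Their total precision is $d/(r_{n+1}^\circ)^2$ per coordinate. The Bayes risk under the prior $N(0,tI)$ therefore tends to $(r_{n+1}^\circ)^2$ as $t\to\infty$. Under (12), $a_k^\circ\le m/M^2\le1/M$, so Theorem 1(i) gives the matching upper bound.

For (ii), put $y_k=(G_k-\beta_k)_+/\sigma_k$ and run (5), choosing $a_k$ as the largest number in $[0,1/M]$ for which

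$$ma_k\sigma_k(1+y_k^2)\le y_kG_k\left(1-\frac{\omega x_k}{1-ma_k}\right). \tag{13}$$

As before, temporarily replace $\omega x_k$ by $\omega\min\{x_k,1\}$. The left side minus the right side is strictly increasing in $a_k$ and nonpositive at zero, so $a_k$ is continuous in $(x_k,G_k)$. Also, $a_k=0$ when $y_k=0$, so $\tilde G_k=G_k-ma_k\sigma_ky_k\le G_k$. The intermediate value argument in $x_1$ again produces a matched path.

Put $\hat r_k=Ru_0/U_k$. We show by induction that

$$G_kU_k=mRu_0+\sum_{j<k}u_jc_j,\qquad\hat r_k\le r_k^\circ, \tag{14}$$

and that (13) holds with equality. For $k=1$, (14) follows from (6).

Suppose (14) holds at $k$. Since $\sum_{j<k}u_jc_j\le\omega\pi_kU_k^2=\omega x_kG_kU_k$, we have $D_kG_k\le m\hat r_k\le G_k$. It follows that $G_k\le Mr_k^\circ\le\sigma_k$ and $y_k\le1$. The right side of (13) is therefore at most $m\sigma_k/M$, which is no larger than the left side at $a_k=1/M$. Thus (13) is an equality.

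By (5), this equality reads $ma_k\sigma_k=y_k\tilde G_kD_{k+1}$, or $u_k=y_kU_k$. Using (6),

$$G_{k+1}U_{k+1}-G_kU_k=(\gamma_{k+1}-\gamma_k)U_k^2+\gamma_{k+1}u_k^2=u_kc_k.$$

Moreover, $\hat r_{k+1}=\hat r_k/\sqrt{1+y_k^2}$, with $y_k\ge(m\hat r_k-\beta_k)_+/\sigma_k$. Hence $\hat r_{k+1}$ is at most the minimum of $\mathcal T_k(\hat r_k)$ over nonnegative step-sizes. Taking the step-size $a_k^\circ$ gives $\hat r_{k+1}\le r_{k+1}^\circ$, which completes the induction.

The lower bound comes from the next lemma, also proved in the appendix.

**Lemma 2.** *Let $u_j,c_j\ge0$ for $0\le j\le n$, with $u_0>0$ and $U_k=(\sum_{j<k}u_j^2)^{1/2}$. Suppose that*

$$mRu_0+\sum_{j<k}u_jc_j\le\beta_kU_k+\sigma_ku_k\qquad(1\le k\le n).$$

*Then the minimax objective error is at least*

$$B=Ru_0-\sum_{j=0}^n\left[\frac{(u_j-c_j)^2}{2m}+\frac{c_j^2}{2(M-m)}\right].$$

The hypothesis follows from (14) and $u_k=y_kU_k$. At $k=n+1$, (14) gives $mRu_0=\sum_j(u_j^2-u_jc_j)$. By (8), $B=I_{n+1}/(2m)=W_n$. Theorem 1(ii) shows that SA attains this value and that no schedule has a smaller $W_n$. □

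The lower bounds in Theorems 1–3 remain valid, as suprema, if $F$ must have a continuous Hessian. To see this, rescale the instance so that $R,\beta_k,\sigma_k$ shrink by a factor $1-\varepsilon$, and convolve $F$ with a narrow centered Gaussian. Symmetry preserves the minimizer, and the uniformly small change in $\nabla F$ fits in the unused bias allowance.

Condition (12) is not needed asymptotically. We treat the regime in which bias and noise contribute at the same order.

**Corollary 1 (Balanced Bias and Noise).** *Let $\beta_k=\sqrt{C_1}k^{-q}$ and $\sigma_k=\sqrt{C_2}k^{1/2-q}$, with $q>0$ and any $R$. Put $S_k=\sqrt{2qC_2}\,k^{-q}$ and $\chi=\beta_k/S_k$.*

*(i) In every dimension, the minimax root-mean-square distance is asymptotic to $(\beta_n+S_n)/m$. SA attains this with $a_k=\min\{1/M,\,2q(1+\chi)/(mk)\}$.*

*(ii) The minimax objective error is asymptotic to $w(1)^2S_n^2/(2m)$, and SA attains this with step-sizes that depend on $n$. Here $w$ is the unique positive continuous solution on $[0,1]$ of*

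$$xw(x)^2=\int_0^x\Lambda(t,w(t))^2dt,\qquad\Lambda(x,w)=\frac12\left(\chi+\sqrt{\chi^2+\frac{4w}{\sqrt{1-\omega x}}}\right). \tag{15}$$

*For every $\kappa$, $\chi+1\le w(1)\le\chi+2$.*

**Proof.** Put $h_k=2q/k=S_k^2/\sigma_k^2$, so that $S_{k+1}^2/S_k^2=1-h_k+O(h_k^2)$. Let $\ell_k=(1+\chi)S_k/m$. For the schedule in (i) and large $k$,

$$\mathcal T_k(\ell_k)^2=\ell_k^2(1-h_k+h_k^2).$$

Contraction shows that $|r_k/\ell_k-1|$ satisfies (10) with $h_k/2$ in place of $h_k$. Thus $r_k^\circ\le r_k\sim\ell_k$. The bounded sequence $\lambda_k^\circ=mr_k^\circ/S_k$ satisfies

$$\lambda_{k+1}^\circ/\lambda_k^\circ=1+\tfrac12h_k\left[1-(\lambda_k^\circ-\chi)_+^2\right]+O(h_k^2).$$

Below any level smaller than $1+\chi$, its logarithm has a positive, nonsummable drift, and its increments tend to zero. Hence $\liminf\lambda_k^\circ\ge1+\chi$, and Theorem 3(i) proves (i).

*The integral equation.* The map $w\mapsto(\int_0^1\Lambda(xt,w(xt))^2dt)^{1/2}$ is a $\frac12$-contraction in the metric $\sup|\ln(w/\tilde w)|$. It preserves the set of nondecreasing functions bounded below by $1+\chi$. So (15) has a unique solution, which lies in that set, and $\Lambda=\Lambda(x,w(x))\ge w(x)$. Differentiating (15),

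$$(xw)'=\chi+\frac{\Lambda(\Lambda-\chi)}w-\frac{(\Lambda-w)(\Lambda+w-2\chi)}{2w}\le\chi+\frac1{\sqrt{1-\omega x}}.$$

Integration gives $w(1)\le\chi+2$.

*The limit under (12).* Assume that (12) holds for all $k$, and use the path of Theorem 3(ii). Then $\lambda_k=G_k/S_k\le Mr_k^\circ/S_k$ is bounded. Write $\eta_k=(\lambda_k-\chi)_+$. As before, estimates are uniform in $n$ and omitted subscripts equal $k$. Equality in (13) gives $ma_k=h\lambda\eta D+O(h^2)$. By (5) and (7),

$$\begin{aligned}
\lambda_{k+1}/\lambda&=1+h\left[\tfrac12+\eta^2(\tfrac12-D)\right]+O(h^2),\\
x_{k+1}/x&=1+h\eta(\lambda+\eta)D+O(h^2),\\
I_{k+1}-I_k&=xS^2\left[hD\lambda^3\eta+O(h^2)\right].
\end{aligned}$$

We have $D\le1$ and $G_k\ge\omega^{k-1}mR$. The drift argument therefore gives $\eta_k\ge1/2$ beyond an index that does not depend on $n$.

Put $N_k=xS^2D\lambda^2\eta^2$. The first two expansions give

$$N_{k+1}/N_k=1+h\lambda/\eta+O(h^2).$$

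Thus the increments of $N_k$ and $I_k$ differ by $O(h^2)N_k$. Since $\lambda/\eta\ge1$, the quantity $|I_k/N_k-1|$ satisfies (10), and its starting value is bounded by (8).

Define $w_k^2=I_k/(x_kS_k^2)$. We have shown that $w_k=(1+o(1))\sqrt D\lambda\eta$, or equivalently $\lambda_k=(1+o(1))\Lambda(x_k,w_k)$. The expansions now yield

$$x_{k+1}w_{k+1}^2-x_kw_k^2=(1+o(1))\,\Lambda(x_k,w_k)^2(x_{k+1}-x_k).$$

By (15), the same relation holds with $w(x_k)$ in place of $w_k$. Let $\Delta=\limsup_k\sup_n|\ln(w_k/w(x_k))|$, which is finite. For each $\varepsilon>0$, the two increments eventually have a ratio between $e^{-\Delta-\varepsilon}$ and $e^{\Delta+\varepsilon}$. Also, $x_j/x_k\to0$ for each fixed $j$. Summing the increments gives $2\Delta\le\Delta$. Hence $\Delta=0$, and $k=n+1$ gives the claimed limit.

*Removing (12).* The limit depends on neither $R$ nor the starting index. For the schedule in (i), choose $k_0$ such that $Mr_k\le\sigma_k$ for all $k\ge k_0$. For the upper bound, follow that schedule until $k_0$ and apply Theorem 3 from there, with radius $r_{k_0}$. For the lower bound, decrease $R$ until $MR\le\sigma_k$ for all $k<k_0$. Condition (12) holds in both cases. □

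## 4. Finite-Difference-Based Algorithms

Suppose that the third partial derivatives of $F$ are bounded by $L$ and that function measurements have variance at most $\sigma^2$. For symmetric differences with perturbation-size $\delta_k$, section 4 of Hu and Fu (2025) provides bounds whose leading terms have the form $\beta_k=A\delta_k^2$ and $\sigma_k=\sqrt d\,\sigma/\delta_k$.

Take $\delta_k=\delta k^{-1/6}$, so that $q=1/3$ in Corollary 1. The sum $\beta_n+S_n$ is smallest when $\delta^3=\sqrt{2d/3}\,\sigma/(2A)$. Then $\chi=1/2$, the optimal schedule is $a_k=\min\{1/M,1/(mk)\}$, and for any $\Theta$,

$$\sqrt{E\|\theta_{n+1}-\theta^*\|^2}\le\frac{1+o(1)}m\left(\frac{9Ad\sigma^2}{2n}\right)^{1/3}. \tag{16}$$

### 4.1. KW Algorithm

The Kiefer and Wolfowitz (1952) (KW) estimator has $A=\sqrt dL/6$ and uses $N=2dn$ measurements. The leading term of (16) is $m^{-1}d^{5/6}(3L\sigma^2/(2N))^{1/3}$.

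### 4.2. Random Directions and SPSA

Consider Gaussian directions or the simultaneous perturbation (SPSA) estimator of Spall (1992). If the gradient and the fourth derivatives are also bounded, Hu and Fu obtain $A=d^{3/2}L/2$. Here $N=2n$, and the leading term is $m^{-1}d^{5/6}(9L\sigma^2/(2N))^{1/3}$.

### 4.3. Observations

(i) With optimal step-sizes, the two guarantees have the same dependence on $d$ and $N$. They differ by the factor $3^{1/3}$.

(ii) For unconstrained KW, the schedule of Corollary 1(ii) gives an objective error of at most $25m/18$ times the square of the bound in (16). Its leading term is bounded independently of $M$.

(iii) The order $N^{-1/3}$ is classical. What Corollary 1 adds is that no averaging, momentum, or adaptive rule can improve the constant on the basis of the two moment bounds alone. Methods that use function values in other ways belong to a different oracle model, for which see Zhang et al. (2026).

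## 5. Conclusions

We have determined the worst-case error of SA under time-varying bias and noise, and shown that tuned SA is minimax optimal among all algorithms. This optimality is exact at every horizon under (12), and it holds asymptotically without (12) when bias and noise are balanced.

Three questions remain. Our lower bounds for objective values use high-dimensional functions that depend on the horizon, so smaller constants may hold in a fixed dimension. With projection, we determine the worst-case objective error only within a factor of four. Finally, we do not know the finite-time minimax error at low noise levels, where acceleration becomes useful.

## Appendix. Remaining Proofs

### Proof of Lemma 1

By scaling and translation, take $m=1$, $M=\kappa$, $\theta=0$, and $F^*=0$. The function $f=F-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth. Put $g=\nabla f(0)$ and $y=-ag+w$.

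Let $p$ attain $V(y,z')$, with $p=y$ if $z'=1$. Define

$$u=\nabla F(p),\quad v=\nabla f(p),\quad e=g-v,\quad\ell=f(p)-v^Tp,\quad\delta=a/\rho.$$

Then $p=u-v$, $y=p+(z'-1)u$, and $v-ag=\rho(v-\delta e)$. Splitting $z'$ into $\rho^2z$ and $z'-\rho^2z$ and applying Young's inequality,

$$\begin{aligned}
V(y,z')&=\ell-\tfrac12\|v\|^2+u^T(v-ag+w)-\tfrac{z'}2\|u\|^2\\
&\le\ell-\tfrac12\|v\|^2+\frac{\|v-\delta e\|^2}{2z}+\frac{\|w\|^2}{2(z'-\rho^2z)}.
\end{aligned}$$

Convexity gives $f(x)\ge\ell+v^Tx$ and $f(x)\ge f(0)+g^Tx$. Smooth convexity gives $f(0)\ge\ell+\|e\|^2/(2(\kappa-1))$ (Nesterov 2018, theorem 2.1.5).

Since $\rho z\ge1$, the number $t=\delta/(z-1)$ lies in $(0,1]$. Combining the two affine minorants with weights $1-t$ and $t$,

$$V(0,z)=\min_x\left\{f(x)+\frac{z\|x\|^2}{2(z-1)}\right\}\ge\ell+\frac{t\|e\|^2}{2(\kappa-1)}-\frac{z-1}{2z}\|v+te\|^2.$$

Now subtract, using the identity $\|v-\delta e\|^2+(z-1)\|v+te\|^2=z(\|v\|^2+t\delta\|e\|^2)$:

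$$V(y,z')-V(0,z)-\frac{\|w\|^2}{2(z'-\rho^2z)}\le\frac t2\left(\delta-\frac1{\kappa-1}\right)\|e\|^2.$$

The right side is nonpositive because $a\le1/\kappa$. □

### Proof of Theorem 2(iii)

We use a moving comparison point, in the manner of Zamani and Glineur (2025) and Liu and Zhou (2024). Set $\tau_k=((1+\kappa^{-1})/\pi_k-1)/m$, so that $\tau_{n+1}=1/M$ and $\rho_k\tau_k=a_k+\tau_{k+1}$. Let

$$\Psi_k=\min_{p\in\Theta}\left\{F(p)-F^*+\frac{\|\theta_k-p\|^2}{2\tau_k}\right\}.$$

Fix $k$, let $p$ be the minimizer, and omit the subscript $k$ from $a,\rho,\beta,\sigma$. Assumptions A1 and A2 and the projection inequality give

$$F(\theta_{k+1})-F(p)\le\frac{\rho\|\theta_k-p\|^2-\|\theta_{k+1}-p\|^2-(1-Ma)\|\theta_{k+1}-\theta_k\|^2}{2a}+(b_k+\epsilon_k)^T(p-\theta_{k+1}).$$

We have $E[\epsilon_k^T(p-\theta_k)]=0$. For any $\eta>0$, Young's inequality therefore gives

$$E[F(\theta_{k+1})-F(p)]\le\frac{\rho E\|\theta_k-p\|^2-(1-\eta)E\|\theta_{k+1}-p\|^2}{2a}+\frac{a\beta^2}{2\eta}+\frac{a\sigma^2}{2(1-Ma)}.$$

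Put $t=a/(a+\tau_{k+1})$ and use the point $(1-t)p+t\theta_{k+1}$ in the definition of $\Psi_{k+1}$. By strong convexity,

$$\Psi_{k+1}\le F(p)-F^*+t[F(\theta_{k+1})-F(p)]+\frac{t(1-t)\rho}{2a}\|\theta_{k+1}-p\|^2.$$

The choice $\eta=1-\rho(1-t)=t(1+m\tau_{k+1})$ cancels the last squared distance and yields

$$E\Psi_{k+1}\le E\Psi_k+\frac{a\beta^2}{2(1+m\tau_{k+1})}+\frac{a^2\sigma^2}{2(1-Ma)\tau_{k+1}}.$$

Because $\nabla F(\theta^*)=0$, every $p$ satisfies $\|\nabla F(p)\|^2\le2M(F(p)-F^*)$. Smoothness then gives $F(\theta_{n+1})-F^*\le2\Psi_{n+1}$. Summing, with $\pi_{k+1}-\pi_k=ma_k\pi_{k+1}$,

$$E[F(\theta_{n+1})-F^*]\le\frac{R^2}{\tau_1}+\sum_{k=1}^n(\pi_{k+1}-\pi_k)\left[\frac{\beta_k^2}m+\frac{a_k\sigma_k^2}{(1-Ma_k)(1+\kappa^{-1}-\pi_{k+1})}\right].$$

For fixed $\varepsilon>0$, the initial term and the terms with $k<(1-\varepsilon)n$ decay faster than any power of $n$. The remaining terms form a Riemann sum in $\pi$ with vanishing mesh. Since $\int_0^1(1+\kappa^{-1}-\pi)^{-1}d\pi=\ln(1+\kappa)$, letting $\varepsilon\to0$ proves the claim. □

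### Proof of Lemma 2

We hide the coordinates by a random rotation and control large queries by a norm term. Both devices are standard (e.g., Woodworth and Srebro 2017). We may assume $B>0$.

*The function.* Fix $\varepsilon>0$, and put $K=M-m$, $C=\sum_jc_j$, and $R'=mR/(m+2\varepsilon C)$. For orthonormal $e_0,\dots,e_n$, define

$$\varphi(p)=\sum_{j=0}^nc_j\max\{|e_j^Tp|,\ \varepsilon(1+\|p\|^2)\},\qquad f(x)=\min_p\left\{\varphi(p)+\frac K2\|x-p\|^2\right\}.$$

Let $F(\theta)=\frac m2\|x\|^2+f(x)$ with $x=\theta+R'e_0$, and take $\theta_1=0$. Then A1 and A2 hold, $\theta^*=-R'e_0$, and $F^*=\varepsilon C$.

At the minimizing point $p$,

$$\nabla f(x)=K(x-p)=\nu p+\sum_js_je_j.$$

Here $0\le\nu\le2\varepsilon C$, $|s_j|\le c_j$, and $s_je_j^Tp\ge0$. Also, $s_j=0$ unless $|e_j^Tp|\ge\varepsilon(1+\|p\|^2)$.

It follows that $|e_j^Tp|\le|e_j^Tx|$, and that $\|\theta\|\le K'(1+\|p\|^2)$ for a constant $K'$ independent of $d$. Call the $k$th query $\theta$ *blind* if $|e_j^T\theta|\le\varepsilon\|\theta\|/(2K')$ for all $j\ge k$. For such a query, $s_j=0$ for all $j\ge k$. Eliminating $p$ gives

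$$\nabla F(\theta)=m'\theta+w,\qquad w=m'R'e_0+\sum_{j<k}s_j'e_j,$$

where $0<m'R'\le mR$ and $|s_j'|\le c_j$. By rotational symmetry, $m'$ and $s_j'$ can be chosen as measurable functions of $\|\theta\|$ and $(e_i^T\theta)_{i=0}^n$.

*The oracle.* Let $\xi_0=1$, and draw a fresh fair sign $\xi_k$ at step $k$. Put $\mathbf u_k=\sum_{j<k}\xi_ju_je_j$ and $\mathbf u=\mathbf u_{n+1}$. A query that is not blind receives the exact gradient. A blind query receives

$$g_k=\nabla F(\theta)-t_k\left(\beta_k\frac{\mathbf u_k}{U_k}+\sigma_k\xi_ke_k\right),\qquad t_k=\frac{\mathbf u_k^Tw}{\beta_kU_k+\sigma_ku_k}.$$

The number $t_k$ is $\mathcal F_k$-measurable, and $|t_k|\le1$ by hypothesis. Thus A3 holds against every algorithm.

For a blind query, $g_k-m'\theta$ lies in $\operatorname{span}(e_0,\dots,e_k)\cap\mathbf u^\perp$. This space has dimension $k$ because $u_0>0$. Choose orthonormal $v_1,\dots,v_n$ so that, for each $k$, it is spanned by $v_1,\dots,v_k$. Put $v_{n+1}=\mathbf u/\|\mathbf u\|$. The change of basis from $(e_j)$ to $(v_j)$ can be taken to depend only on the signs.

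*The information available.* Draw the frame $(e_j)$ uniformly at random. Condition on the signs and on the algorithm's random seed. The frame $(v_j)$ is then also uniform.

Consider a player who knows the signs and who, after its $k$th query $\vartheta_k$, is told $v_k$ and all the products $v_j^T\vartheta_k$. This player can recognize blind queries and compute their answers. It can therefore simulate the algorithm up to the first query that is not blind, and we let it query zero afterward. Regard the output as query $n+1$.

Let $P_k$ project onto the span of $\vartheta_1,\dots,\vartheta_k,v_1,\dots,v_{k-1}$. We follow $\sum_j\|Pv_j\|^2$ as vectors are added to the range of the projector $P$.

Adding a revealed vector $v_i$ increases this sum by at most one. Given the player's history, the law of the frame is invariant under orthogonal maps that fix all earlier queries and revealed vectors. These span at most $2n$ dimensions. Adding the next query therefore increases the sum by at most $(n+1)/(d-2n)$ in expectation.

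The vectors $v_1,\dots,v_{k-1}$ contribute exactly $k-1$ to the sum for $P_k$. Hence

$$E\sum_{j\ge k}\|P_kv_j\|^2\le\frac{(n+1)^2}{d-2n}\qquad(k\le n+1).$$

For $j\ge k$, $e_j$ lies in $\operatorname{span}(v_k,\dots,v_{n+1})$. By Markov's inequality, with probability tending to one as $d\to\infty$, all queries are blind and $|\mathbf u^T\hat\theta|\le\varepsilon\|\hat\theta\|$. The convergence is uniform over algorithms.

*The error.* With $\mathbf c=\sum_j\xi_jc_je_j$, we have $\varphi(p)\ge\mathbf c^Tp$. For $x=\hat\theta+R'e_0$, this gives

$$F(\hat\theta)\ge\frac m2\|x\|^2+\mathbf c^Tx-\frac{\|\mathbf c\|^2}{2K}\ge\mathbf u^Tx-\frac{\|\mathbf u-\mathbf c\|^2}{2m}-\frac{\|\mathbf c\|^2}{2K}=B-(R-R')u_0+\mathbf u^T\hat\theta.$$

If $\|\hat\theta\|>R+\sqrt{2B/m}$, strong convexity already gives an error of at least $B$. Otherwise, on the event above, the error is at least $B-O(\varepsilon)$.

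For each algorithm, some fixed frame is at least as hard as the average. Letting $d\to\infty$ and then $\varepsilon\to0$ proves the lemma. □
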